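# LIN-PISCES: Square-Root Regret in Demand and Payment for Monotone Crowds with Linear Clearing Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester in participatory sensing wants a prescribed number of reports on each event at the lowest payment. The PISCES framework finds a suitable reward by repeating an event many times before a stationary crowd. We study the problem when no event need ever recur and every trial is charged. An adversary chooses each event's $m$-dimensional context, demand and supply curve. We assume that the curves are non-decreasing and Lipschitz, and that the reward meeting the demand is an unknown, bounded linear function of the context. The Lipschitz bound enters our results only through its logarithm.

Over $T$ trials, let $M$ be the total absolute gap between expected supply and demand. Let $R$ be the net payment in excess of paying the clearing rewards. For any chosen $\lambda\in[0,1]$, our algorithm LIN-PISCES achieves $M+\lambda R=\tilde O(m\sqrt T)$ with high probability, using $O(m^2)$ arithmetic operations per trial. A second algorithm, in general exponential in $m$, bounds the expectations of $M$ and $R$ separately by $\tilde O(\sqrt{mT})$. This rate is optimal up to logarithmic factors.

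## Introduction

A city agency needs more reports about a blocked highway than about a quiet side street, and the people able to send them change by the hour. Biswas et al. (2015) model this by giving every event a spatio-temporal *context* and a *demand* for reports. Their algorithm, STOC-PISCES, runs a noisy binary search for the least reward that meets the demand. Its appeal is that it needs no parametric model of the crowd. It uses only *stochastic rationality*: a higher reward does not attract fewer reports on average.

That search, however, starts afresh for each event and needs the event to recur under the same conditions. Its guarantee covers only the final reward, although the authors themselves note that the cost of the trials is neglected in the literature. Learning across events raises four difficulties:

- *Events that do not recur*: each context may be seen once, so experience must carry over to other contexts.
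- *Changing crowds*: the supply curve may be almost a step in one trial and completely flat in the next. No single curve can be estimated.
- *Demands that cannot be pooled*: a surplus of reports on one event does not repair a shortage on another.
- *Invisible overpayment*: where supply is flat, an excessive reward produces the same feedback as the right one.

**Contributions:** We show that stochastic rationality still suffices when the curves are Lipschitz and the clearing reward is linear in the context. Only one point on each supply curve is thus modelled.

LIN-PISCES keeps the demand mismatch $M$ plus $\lambda$ times the payment regret $R$ below $\tilde O(m\sqrt T)$, at a cost of $O(m^2)$ operations per trial (Theorem 1). To our knowledge, no polynomial-time algorithm was known to achieve a square-root bound in this model, even for $\lambda=0$.

We also show that the optimal rate for controlling the two expected losses separately is $\tilde\Theta(\sqrt{mT})$ (Theorems 2 and 3). The algorithm attaining it takes exponential time in general. For $m$ recurring events, which is the setting of PISCES, its time is polynomial in $m$, $T$ and the Lipschitz bound.

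## Related Work

**Noisy search and posted rewards**: Searching one monotone response curve is well understood (Horstein 1963; Karp and Kleinberg 2007). Budgeted bandit methods account for the cost of learning (Singla and Krause 2013; Badanidiyuru, Kleinberg, and Slivkins 2018). They assume a stationary population and impose their constraints in aggregate.

**Contextual search**: Linear thresholds can be learned from exact comparisons (Cohen, Lobel, and Paes Leme 2020), and from comparisons that are correct with probability bounded away from one half (Liu, Paes Leme, and Schneider 2021; Sakaue 2026). Paes Leme, Podimata, and Schneider (2022) allow corruptions at a cost linear in their number. In our model, a constant fraction of the trials may return pure noise.

Cosson et al. (2026) give an $O(m^2)$-time method for exact comparisons that, like ours, perturbs its price and lets an ellipsoid shrink or expand. It bounds the error in the price. When curves are steep, a small price error can still cause a large supply error.

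**Semiparametric models**: Our linearity assumption is the quantile restriction of Manski (1985). Analyses of online quantile regression typically require a lower bound on the density (Shen, Xia, and Zhou 2024), which excludes flat curves. Contextual pricing with unknown noise assumes that all curves are shifts of one curve. Its objective is revenue, for which the optimal regret grows as $T^{2/3}$ (Xu and Wang 2022; Tullii et al. 2024).

**Techniques we build on**: Online Newton steps with estimated curvature come from bandit convex optimization (Lattimore and György 2023; Fokkema et al. 2024). So does restarting once regret is negative (Hazan and Li 2016; Bubeck, Lee, and Eldan 2017). We add a scale-free bound on supply error (Lemma 1), and a restart test that needs neither projections nor increasing learning rates. Lemma 3 adapts the method of Ahlswede and Winter (2002).

Our second algorithm randomizes the weighted-median rule of Horstein and of Paes Leme, Podimata, and Schneider. Its exponential reweighting of constraint against cost follows an idea of Sinha and Vaze (2024).

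## Contextual Framework

### System Model and Requirements

Rewards and report counts are scaled to $[0,1]$. In trial $t=1,\dots,T$, an adversary who knows the past chooses:

- a context $x_t\in\mathbb R^m$ with $\|x_t\|\le1$;
- a demand $d_t\in[0,1]$;
- a supply curve $S_t:[0,1]\to[0,1]$.

The requester sees $x_t$ and $d_t$, and posts a reward $r_t\in[0,1]$ using fresh randomness. She then observes a count $Y_t\in[0,1]$ whose conditional mean, given everything so far, is $S_t(r_t)$. The count may be a single bit. Every report is paid.

### Reporter Profiles

All our upper bounds make two assumptions.

**(A1)** Each $S_t$ is non-decreasing and $\ell$-Lipschitz, for a known $\ell\ge1$.

**(A2)** There is a fixed unknown $\theta^*$ with $\|\theta^*\|\le\sqrt m$ such that, for all $t$, the *clearing reward* $r_t^*=\langle\theta^*,x_t\rangle$ lies in $[0,1]$ and satisfies $S_t(r^*_t)=d_t$.

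The *mismatch* and the *payment regret* are
$$M=\sum_t|S_t(r_t)-d_t|,\qquad R=\sum_t\big(r_tS_t(r_t)-r_t^*d_t\big).$$
Errors in $M$ never cancel, whereas savings in $R$ offset overpayments. When $r^*_t$ is the least clearing reward, $r^*_td_t$ is the least expected payment of any reward that meets the demand.

To recover $m$ recurring events with fixed curves and demands, take the standard basis vectors as contexts. Then (A2) holds whenever each demand lies in the range of its curve.

We write $\mathbb E_t$ for expectation given the past and $(x_t,d_t,S_t)$, and $\operatorname{clip}$ for projection onto $[0,1]$. We set $\operatorname{sgn}0=0$ and $\|v\|_A^2=v^\top Av$.

## Incentive Strategy

Fix $\lambda\in[0,1]$. Let $\Lambda_t\in[-1,2]$ be the contribution of trial $t$ to $M+\lambda R$. The identity $rS-r^*d=d(r-r^*)+r(S-d)$ gives the following.

**Observation 1.** $\Lambda_t\le 2|S_t(r_t)-d_t|+\lambda d_t(r_t-r_t^*)$.

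LIN-PISCES posts a linear prediction plus a random offset. The correlation between the count and the sign of the offset measures how steep the curve is at that scale. Steepness makes later offsets smaller. The algorithm restarts if its prediction drifts far from the places where it has seen steepness. We will show that such a drift certifies savings that pay for the restart.

For a failure probability $\delta\in(0,1)$, set
$$L=\ln\frac{10m\ell T}{\delta},\quad \epsilon=\frac1{\ell T},\quad D=1200mL^2,\quad K=48D,\quad \kappa=\frac{10^{-6}}{\sqrt{TL}}.$$
The constants are not optimized.

**Algorithm 1: LIN-PISCES**

Maintain quadratic polynomials $\hat P,\hat U$ on $\mathbb R^m$ with common quadratic part $\theta^\top A\theta$. Let $\mu$ be the minimizer of $\hat U$. Initially $\hat P=\hat U=D^2+\|\theta\|^2$. In trial $t$:

1. Set $w_t=\max(\epsilon,\|x_t\|_{A^{-1}})$. If $w_t>\epsilon$, draw $Z_t$ with density $e^{-|u|}/2$. Otherwise set $Z_t=0$.
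2. Set $p_t=\langle\mu,x_t\rangle+w_tZ_t$. Post $r_t=\operatorname{clip}(p_t)$ and observe $Y_t$.
3. Set $\hat a_t=2(Y_t-d_t)+\lambda d_t\min(w_t,2)\mathbf 1\{p_t\ge0\}$ and $\hat b_t=\hat a_t\operatorname{sgn}Z_t$.
4. Let $z_t(\theta)=\langle\theta-\mu,x_t\rangle/w_t$. Add $\kappa\hat b_tz_t^2$ to $\hat P$, and add $\kappa\hat b_tz_t^2+\kappa K\hat a_tz_t$ to $\hat U$.
5. Recompute $\mu$. If $\hat P(\mu)>4D^2$, return to the initial state.

Since $|\hat a_t|,|\hat b_t|\le4$, each update leaves $A$ at least $(1-4\kappa)$ times its previous value. Hence $A$ stays positive definite. The updates to $A$ have rank one, so each trial takes $O(m^2)$ arithmetic operations.

**Theorem 1.** *Under (A1) and (A2), for each $\lambda\in[0,1]$, with probability at least $1-\delta$, LIN-PISCES satisfies*
$$M+\lambda R\le B,\qquad\text{where } B=O\big(m\sqrt T\,L^{5/2}\big).$$

We first bound the loss of one trial, then control the noise, and finally sum the losses between restarts.

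### Loss of a Single Trial

**Lemma 1.** *Let $Z$ have density $e^{-|u|}/2$. Let $h:\mathbb R\to[-4,4]$ be non-decreasing with $h(z)=0$. Put $a=\mathbb Eh(Z)$ and $b=\mathbb E[h(Z)\operatorname{sgn}Z]$. Then*
$$\mathbb E|h(Z)|\le\mathbb E\int_z^Zh(u)\,du\le(3L-|z|)b-az+8e^{-L}.$$

*Proof.* Outside a countable set, $h$ is a non-negative mixture, of total mass at most 8, of steps $\mathbf 1\{u>s\}$ with $s\ge z$ and steps $-\mathbf 1\{u<s\}$ with $s\le z$. The two kinds have disjoint supports, so every term involving $h$ is additive over the mixture. By reflection, it suffices to treat $h=\mathbf 1\{u>s\}$ with error $e^{-L}$.

For this step, $b=e^{-|s|}/2$ and $\mathbb E|h(Z)|=a$. The middle term is $I=\mathbb E(Z-s)_+$.

- If $s\ge0$, then $I=a=b$ and $az+b|z|\le2bs$.
- If $s<0$, then $a=1-b$ and $I=|s|+b\ge a$, because $e^{-|s|}\ge1-|s|$. Also $az+b|z|=-(1-2b)|z|\le-(1-2b)|s|$.

In both cases $a\le I$, and
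$$I+az+b|z|\le b(1+2|s|)\le3Lb+(|s|-L)_+e^{-|s|}\le3Lb+e^{-L}.\qquad\square$$

Put $a_t=\mathbb E_t\hat a_t$, $b_t=\mathbb E_t\hat b_t$ and $z_t^*=z_t(\theta^*)$. The mean of $\hat a_t$ given $Z_t$ is non-decreasing in $Z_t$, so $b_t\ge0$.

**Lemma 2.** *If $w_t\le2$, then $\mathbb E_t\Lambda_t\le(3L-|z_t^*|)b_t-a_tz_t^*+2/T$.*

*Proof.* Drop the index $t$. We have $r\le p_+$ and $p-r^*=w(Z-z^*)$.

Suppose $w>\epsilon$. Regarding $p$ and $r$ as functions of $Z$, let
$$h_1(Z)=2(S(r)-d),\qquad h_2(Z)=-\lambda dw\mathbf 1\{p<0\}.$$
Both functions are non-decreasing and vanish at $z^*$. Moreover, $\int_{z^*}^Zh_2=\lambda d(p_+-p)$. Observation 1 and the first inequality of Lemma 1, applied to $h_1$, give
$$\mathbb E_t\Lambda\le\mathbb E_t\int_{z^*}^Z(h_1+h_2)-\lambda dwz^*.$$
The mean of $\hat a$ given $Z$ is $h_1+h_2+\lambda dw$. The constant $\lambda dw$ contributes to $a$ but not to $b$. So the second inequality of Lemma 1, applied to $h_1+h_2$, proves the claim, since $8e^{-L}\le1/T$.

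Suppose $w=\epsilon$. Then $Z=0$, $b=0$ and $-(S(r)-d)z^*=|S(r)-d|\,|z^*|$. If $|z^*|<1$, then $|S(r)-d|\le\ell\epsilon=1/T$. Thus, whatever the value of $z^*$,
$$2|S(r)-d|\le-2(S(r)-d)z^*+2/T.$$
Also $\lambda d(p_+-r^*)\le-\lambda dw\mathbf 1\{p\ge0\}z^*$. Adding the two bounds proves the claim. $\square$

### Controlling the Noise

**Lemma 3.** *Let $V_0\preceq V_1\preceq\cdots$ be adapted positive definite $k\times k$ matrices. Let $\Delta_t$ be symmetric martingale differences with $\pm\Delta_t\preceq cV_{t-1}$. With probability at least $1-2ke^{-L}$,*
$$\pm\sum_{s\le t}\Delta_s\preceq c\sqrt{2TL}\,V_t\quad\text{for all }t\le T.$$

*Proof.* Put $X_t=V_t^{-1/2}(\sum_{s\le t}\Delta_s)V_t^{-1/2}$ and $W_t=V_{t-1}^{-1/2}\Delta_tV_{t-1}^{-1/2}$. Then $X_t=C^\top(X_{t-1}+W_t)C$, where $C=V_{t-1}^{1/2}V_t^{-1/2}$ has norm at most 1. Multiplying by $C$ or $C^\top$ increases no singular value. Hence, for $\alpha>0$,
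$$\operatorname{tr}\cosh(\alpha X_t)\le\operatorname{tr}\cosh(\alpha X_{t-1}+\alpha W_t).$$

The matrix $W_t$ has conditional mean zero and norm at most $c$. Bounding the exponential by its chord shows that the conditional mean of $e^{\pm\alpha W_t}$ is at most $\cosh(\alpha c)I\preceq e^{\alpha^2c^2/2}I$.

The Golden–Thompson inequality, $\operatorname{tr}e^{X+W}\le\operatorname{tr}(e^Xe^W)$, now shows that $e^{-t\alpha^2c^2/2}\operatorname{tr}\cosh(\alpha X_t)$ is a supermartingale starting at $k$. Take $\alpha=\sqrt{2L/T}/c$. If $\|X_t\|>c\sqrt{2TL}$, the supermartingale exceeds $e^L/2$. By the maximal inequality, this ever happens with probability at most $2ke^{-L}$. $\square$

An *epoch* is a run of trials between initializations. Fix one and number its trials $1,\dots,n$. Let $\hat P_t,\hat U_t,A_t,\mu_t$ denote the state after trial $t$, before any restart. Define the noiseless counterparts
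$$P_t=D^2+\|\theta\|^2+\kappa\sum_{s\le t}b_sz_s^2,\qquad U_t=P_t+\kappa K\sum_{s\le t}a_sz_s.$$
Then $D^2\le P_0\le P_1\le\cdots$. Call the index $t$ *accurate* if $|\hat P_t-P_t|$ and $|\hat U_t-U_t|$ are both at most $P_t/100$ throughout $\mathbb R^m$.

Identify each quadratic polynomial with a quadratic form in $(\theta,1)\in\mathbb R^{m+1}$. Pointwise inequalities between polynomials are then matrix inequalities. If $t$ is accurate, $\hat P_t$ is therefore a positive definite form. The triangle inequality gives, for all $\theta,\theta'$,
$$\Big|\sqrt{\hat P_t(\theta)}-\sqrt{\hat P_t(\theta')}\Big|\le\|\theta-\theta'\|_{A_t}\le\sqrt{\hat P_t(\theta)}+\sqrt{\hat P_t(\theta')}.\tag{1}$$

Suppose that $t-1$ is accurate and $t\le n$. Then $A_{t-1}\succeq0.99I$, so $w_t\le2$. No restart has occurred, so $\hat P_{t-1}(\mu_{t-1})\le4D^2$. By (1),
$$|z_t(\theta)|\le\|\theta-\mu_{t-1}\|_{A_{t-1}}\le4\sqrt{P_{t-1}(\theta)}\quad\text{for all }\theta.\tag{2}$$

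**Lemma 4.** *Given the history at the start of an epoch, all its indices are accurate with probability at least $1-8me^{-L}$.*

*Proof.* Stop the martingales $\hat P_t-P_t$ and $\hat U_t-U_t$ at the first inaccurate index or at the end of the epoch. By (2), their increments are bounded in absolute value by
$$8\kappa z_t^2+8\kappa K|z_t|\le(128+1536)\kappa P_{t-1}\le2000\kappa P_{t-1}.$$
Apply Lemma 3 to both, with $k=m+1\le2m$. With the stated probability, both errors remain at most $2000\kappa\sqrt{2TL}\,P_t\le0.003P_t$. There is then no first inaccurate index. $\square$

### Loss of an Epoch

On flat curves, the pressure to pay less can carry $\mu_t$ far from $\theta^*$. The next argument therefore uses convexity and does not require the two to be close.

**Lemma 5.** *If all indices of an epoch are accurate, then*
$$\Sigma:=\sum_{t\le n}\big[(3L-|z_t^*|)b_t-a_tz_t^*\big]\le\frac{D}{16\kappa}.$$
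*If the epoch ends in a restart, then $\Sigma\le0$.*

*Proof.* **Step 1: the centre moves slowly.** Write $\hat U_t(\theta)=u_t+\|\theta-\mu_t\|^2_{A_t}$. Since $z_t(\mu_{t-1})=0$, trial $t$ changes neither polynomial's value at $\mu_{t-1}$. The gradient of $\hat U_t$ there is $\kappa K\hat a_tx_t/w_t$. Hence
$$\sqrt{u_{t-1}-u_t}=\|\mu_t-\mu_{t-1}\|_{A_t}\le\frac{2\kappa K}{\sqrt{1-4\kappa}}\le\frac{D}{100\sqrt T}.$$
Together with (1), this gives
$$0.99D^2\le u_n\le D^2,\qquad\hat P_n(\mu_n)\le5D^2.$$

**Step 2: total steepness is bounded.** Let $\bar A_t$ be the matrix of the quadratic part of $P_t$. Accuracy gives $\bar A_{t-1}^{-1}\succeq0.99A_{t-1}^{-1}$. If $b_t\ne0$, then $w_t=\|x_t\|_{A_{t-1}^{-1}}$. So in every trial,
$$\frac{\det\bar A_t}{\det\bar A_{t-1}}\ge1+0.99\kappa b_t\ge e^{\kappa b_t/2}.$$
Also $\bar A_n\preceq(1+4\kappa T/\epsilon^2)I\preceq e^{3L}I$. Therefore $\kappa\sum_tb_t\le6mL$.

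**Step 3: a convex extension.** Let $H(z)=2z^2/K$ for $|z|\le K/4$, and $H(z)=|z|-K/8$ otherwise. This function is convex and at most $|z|$. Since $b_t\ge0$, the function
$$F(\theta)=2D^2+2\|\theta\|^2+\kappa K\sum_{t\le n}\big[b_tH(z_t(\theta))+a_tz_t(\theta)\big]$$
is convex.

On the ellipsoid $\mathcal E=\{P_n\le9D^2\}$, inequality (2) gives $|z_t|\le12D=K/4$ for every $t\le n$. Thus on $\mathcal E$,
$$F=P_n+U_n,\qquad|F-\hat P_n-\hat U_n|\le0.18D^2.\tag{3}$$
By Step 1, $\mu_n\in\mathcal E$ and $F(\mu_n)<7D^2$. On the boundary of $\mathcal E$, we have $F\ge9D^2+u_n-0.09D^2>9D^2$. Convexity along rays from $\mu_n$ then gives $F>9D^2$ outside $\mathcal E$. Inside $\mathcal E$, (3) gives $F\ge0$. So $F\ge0$ everywhere.

Now suppose the epoch ends in a restart. By (1), for every $\theta$,
$$\hat P_n(\theta)+\|\theta-\mu_n\|_{A_n}^2\ge\tfrac12\hat P_n(\mu_n)>2D^2.$$
By (3), $F\ge(2+0.99-0.18)D^2\ge2.8D^2$ on $\mathcal E$, and hence everywhere.

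**Step 4: conclusion.** Using $H(z)\le|z|$, Step 2 and $\|\theta^*\|^2\le m$,
$$\kappa K\Sigma\le18mL^2K+2m+2D^2-F(\theta^*)\le2.8D^2-F(\theta^*),$$
because $18mL^2K=0.72D^2$. Both claims follow from Step 3. $\square$

*Proof of Theorem 1.* There are at most $T$ epochs. By Lemma 4, all indices of all epochs are accurate except with probability $8mTe^{-L}$. Every epoch but the last ends in a restart, so Lemmas 2 and 5 give
$$\sum_t\mathbb E_t\Lambda_t\le\frac D{16\kappa}+2.$$
By the Azuma–Hoeffding inequality, $\sum_t(\Lambda_t-\mathbb E_t\Lambda_t)\le3\sqrt{TL}$ except with probability $e^{-L}$. The failure probabilities sum to at most $\delta$, and $D/\kappa=O(m\sqrt T L^{5/2})$. $\square$

**Consequences:** With $\lambda=0$, the total mismatch is at most $B$. With $\lambda=1$, the requester spends at most $B$ more than the clearing payments, even if every unit of mismatch is fined at the maximum reward. Since $R\ge-T$, the choice $\lambda=\sqrt{B/T}$ bounds both $M$ and $R$ by $2\sqrt{BT}$ when $B\le T$.

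Theorem 1 also holds if up to $\sqrt T$ of the observed counts are replaced by arbitrary values in $[0,1]$. Define $a_t,b_t$ from the honest counts. By (2), the replacements add at most $2000\kappa\sqrt T\,P_t\le0.002P_t$ to the errors in Lemma 4, which preserves accuracy.

### Separate Guarantees at the Optimal Rate

Theorem 1 lets savings compensate for mismatch. To prevent this, we detect mismatch and reduce $\lambda$ in response. We do so by searching over a grid of parameters, which also improves the dependence on $m$.

**Theorem 2.** *Under (A1) and (A2), with $L_0=\ln(10m\ell T)$, the algorithm EXP-PISCES below satisfies*
$$\mathbb ER\le O(\sqrt{mT}\,L_0),\qquad\mathbb EM\le O(\sqrt{mT}\,L_0^2).$$
*It uses $(m\ell T)^{O(m)}$ operations in general, and $\operatorname{poly}(m,\ell,T)$ operations when all contexts are standard basis vectors.*

Assume $T\ge16m$, since otherwise the bounds are trivial. Set
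$$\gamma=\sqrt{m/T},\quad\eta=\gamma/3,\quad\epsilon_0=\frac1{\ell T^2},\quad B_0=15L_0\sqrt{mT},\quad J=\lceil\log_2T\rceil.$$
Let $\Theta=(\epsilon_0/\sqrt m)\mathbb Z^m\cap[-\sqrt m,\sqrt m]^m$ and $f_t(\theta)=\operatorname{clip}\langle\theta,x_t\rangle$. Then $\ln|\Theta|\le2mL_0$, and some $\theta^\circ\in\Theta$ has $|f_t(\theta^\circ)-r_t^*|\le\epsilon_0$ for all $t$.

**Algorithm 2: EXP-PISCES**

Run phases $i=0,\dots,J$. Phase $i$ uses $\lambda=2^{-i}$ and starts with the uniform distribution $\pi$ on $\Theta$. In trial $t$:

1. Partition $[0,1]$ into intervals, one for each value of $f_t$ in increasing order. The length of an interval is the $\pi$-probability of its value.
2. Draw $Q$ uniformly from $[\gamma,1-\gamma]$. Post the value whose interval contains $Q$.
3. Let $\phi(\theta)$ be the fraction of the interval of $f_t(\theta)$ lying below $Q$. Set
$$s(\theta)=\frac{\phi(\theta)-Q}{Q(1-Q)},\qquad G_t(\theta)=2(Y_t-d_t)s(\theta)+\lambda d_t\big(\mathbb E_\pi f_t-f_t(\theta)\big).$$
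4. Multiply $\pi(\theta)$ by $e^{\eta G_t(\theta)}$ and normalize.
5. Compute $W=\max_{\theta\in\Theta}\sum_u(Y_u-d_u)\operatorname{sgn}(r_u-f_u(\theta))$, summing over the trials of this phase. If $i<J$ and $W\ge3B_0$, end the phase.

*Proof of Theorem 2.* **One phase.** Since $\phi\in[0,1]$ and $\mathbb E_\pi\phi=Q$, we have $\mathbb E_\pi s=0$ and $\mathbb E_\pi s^2\le1/(Q(1-Q))$. Averaged over $Q$, the last bound is at most $4\ln(1/\gamma)\le2L_0$. Also $|s|\le1/\gamma$. Hence
$$\mathbb E_\pi G_t=0,\qquad\eta|G_t|\le1,\qquad\mathbb E_t\mathbb E_\pi G_t^2\le18L_0.$$
Using $e^y\le1+y+y^2$ for $|y|\le1$, and $\pi(\theta^\circ)\le1$ at the end of the phase,
$$\sum_tG_t(\theta^\circ)\le\frac{\ln|\Theta|}\eta+\eta\sum_t\mathbb E_\pi G_t^2.$$
Given the history at the start of the phase, the right side has expectation at most $12L_0\sqrt{mT}$.

If $|r_t-r^*_t|>\epsilon_0$, then $s(\theta^\circ)$ has the sign of $r_t-r_t^*$ and magnitude at least 1. Otherwise $|S_t(r_t)-d_t|\le T^{-2}$. In both cases,
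$$(S_t(r_t)-d_t)s(\theta^\circ)\ge|S_t(r_t)-d_t|-2T^{-3/2}.$$
The law of $Q$ is within total variation $2\gamma$ of the uniform law on $[0,1]$, so $\mathbb E_tr_t\le\mathbb E_\pi f_t+2\gamma$. Observation 1 now gives $\mathbb E_t\Lambda_t\le\mathbb E_tG_t(\theta^\circ)+3\gamma$.

Let $M_i,R_i$ be the losses in phase $i$, and let $q_i$ be the probability that it starts. The length of a phase is a bounded stopping time, so summing yields
$$\mathbb E[M_i+2^{-i}R_i]\le B_0q_i.\tag{4}$$

**The test.** If each $Y_u$ is replaced by $S_u(r_u)$, every sum in step 5 is at most the mismatch of the phase so far. The sum for $\theta^\circ$ is within $2/T$ of that mismatch.

By the Azuma–Hoeffding inequality, for a fixed $\theta$ and a fixed time interval, the replacement changes the sum by more than $B_0/2$ with probability at most $2e^{-B_0^2/(2T)}$. Take a union bound over $\Theta$ and all intervals. Except with probability $T^{-2}$, the statistic $W$ is always within $B_0$ of the mismatch of the current phase. On this event, every phase $i<J$ has $M_i\le5B_0$, and every phase ended by the test has $M_i\ge2B_0$.

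**Summing the phases.** With $q_{J+1}=0$, we have $\mathbb EM_i\ge2B_0(q_{i+1}-T^{-2})$. By (4),
$$\mathbb ER\le B_0\sum_{i=0}^J2^i\big(q_i-2q_{i+1}+2T^{-2}\big)\le B_0(1+8/T)\le2B_0.$$
Since $R_J\ge-T$, (4) also gives $\mathbb EM_J\le B_0+1$. Thus $\mathbb EM\le(5J+1)B_0+2$.

**Running time.** Each trial takes time polynomial in $|\Theta|$. If $x_t$ is the $j$-th basis vector, $G_t$ depends only on $\theta_j$. For such contexts $\pi$ remains a product distribution, and the maximum defining $W$ splits over coordinates. $\square$

## Theoretical Evaluation

We evaluate the algorithms against a lower bound and a standard baseline. We report no experiments.

**Theorem 3.** *Let $T\ge m$ and $\lambda\in[0,1]$. For every algorithm there is an instance satisfying (A1) with $\ell=8$, and (A2), on which $\mathbb E[M+\lambda R]\ge\sqrt{mT}/24$.*

*Proof.* Put $n=\lfloor T/m\rfloor$, $\Delta=1/(4\sqrt n)$ and $\tau=\Delta/8$. Present each basis vector $n$ times with demand $1/2$. In any remaining trials, let the context, demand and supply be zero.

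Draw independent fair bits $\sigma_j$. Event $j$ has Bernoulli counts with mean
$$S^j(r)=\tfrac12+\Delta\big(\min(r/\tau,1)-\sigma_j\big).$$
The assumptions hold with $\theta_j^*=\sigma_j\tau$.

Fix $j$ and the other bits. Both possible means lie in $[1/4,3/4]$ and differ by $\Delta$. So the two laws of the history have relative entropy at most $16n\Delta^2/3=1/3$. By Pinsker's inequality, their total variation distance is below $0.41$.

Let $X\in[0,1]$ be the average of $\min(r_t/\tau,1)$ over the trials of event $j$. The event's mismatch is $\Delta nX$ if $\sigma_j=0$, and $\Delta n(1-X)$ otherwise. Its expectation is therefore at least $0.295\Delta n$. The event's expected payment regret is at least $-\tau n/4=-\Delta n/32$. Summing over events,
$$\mathbb E[M+\lambda R]\ge\frac{m\Delta n}4=\frac{m\sqrt n}{16}\ge\frac{\sqrt{mT}}{24}.$$
Some choice of the bits attains this average. $\square$

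**Optimality:** Up to logarithmic factors, EXP-PISCES attains the minimax value of $\max(\mathbb EM,\mathbb ER)$. LIN-PISCES has the optimal dependence on $T$ for $M+\lambda R$, and loses a factor $\sqrt m$.

The natural efficient baseline is stochastic gradient descent along $(Y_t-d_t)x_t$. Its standard analysis bounds $\mathbb E\sum_t(S_t(r_t)-d_t)(r_t-r_t^*)$ by $O(\sqrt{mT})$. This yields only $\mathbb EM=O(\ell^{1/2}m^{1/4}T^{3/4})$, and it does not control payment. LIN-PISCES improves the exponent of $T$ to $1/2$ and makes the dependence on steepness logarithmic.

## Conclusions and Future Work

When supply curves are monotone and Lipschitz and clearing rewards are linear in the context, a requester can learn what to pay without ever seeing the same event or crowd twice. A weighted sum of mismatch and payment regret can be held to $\tilde O(m\sqrt T)$ with rank-one updates. With more computation, both can be held to the optimal $\tilde O(\sqrt{mT})$ in expectation.

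Two computational questions remain open for general contexts. Can the rate $\tilde O(\sqrt{mT})$ be reached in polynomial time? Can a polynomial-time algorithm keep mismatch and payment regret separately at order $\sqrt T$?

## References

Ahlswede, R., and Winter, A. 2002. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory* 48(3).

Badanidiyuru, A.; Kleinberg, R.; and Slivkins, A. 2018. Bandits with knapsacks. *Journal of the ACM* 65(3).

Biswas, A.; Chander, D.; Dasgupta, K.; Mukherjee, K.; Singh, M.; and Mukherjee, T. 2015. PISCES: Participatory incentive strategies for effective community engagement in smart cities. In *HCOMP*.

Bubeck, S.; Lee, Y. T.; and Eldan, R. 2017. Kernel-based methods for bandit convex optimization. In *STOC*.

Cohen, M. C.; Lobel, I.; and Paes Leme, R. 2020. Feature-based dynamic pricing. *Management Science* 66(11).

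Cosson, R.; Fusco, F.; Gupta, A.; Leonardi, S.; Paes Leme, R.; and Russo, M. 2026. Contextual search and bilateral trade with a trace-square-root potential. arXiv:2611.09615.

Fokkema, H.; van der Hoeven, D.; Lattimore, T.; and Mayo, J. J. 2024. Online Newton method for bandit convex optimisation. In *COLT*.

Hazan, E., and Li, Y. 2016. An optimal algorithm for bandit convex optimization. arXiv:1603.04350.

Horstein, M. 1963. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory* 9(3).

Karp, R. M., and Kleinberg, R. 2007. Noisy binary search and its applications. In *SODA*.

Lattimore, T., and György, A. 2023. A second-order method for stochastic bandit convex optimisation. In *COLT*.

Liu, A.; Paes Leme, R.; and Schneider, J. 2021. Optimal contextual pricing and extensions. In *SODA*.

Manski, C. F. 1985. Semiparametric analysis of discrete response: Asymptotic properties of the maximum score estimator. *Journal of Econometrics* 27(3).

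Paes Leme, R.; Podimata, C.; and Schneider, J. 2022. Corruption-robust contextual search through density updates. In *COLT*.

Sakaue, S. 2026. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.

Shen, Y.; Xia, D.; and Zhou, W.-X. 2024. Online quantile regression. arXiv:2402.04602.

Singla, A., and Krause, A. 2013. Truthful incentives in crowdsourcing tasks using regret minimization mechanisms. In *WWW*.

Sinha, A., and Vaze, R. 2024. Optimal algorithms for online convex optimization with adversarial constraints. In *NeurIPS*.

Tullii, M.; Gaucher, S.; Merlis, N.; and Perchet, V. 2024. Improved algorithms for contextual dynamic pricing. In *NeurIPS*.

Xu, J., and Wang, Y.-X. 2022. Towards agnostic feature-based dynamic pricing: Linear policies vs linear valuation with unknown noise. In *AISTATS*.
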